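\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\newcommand{\np}{\mathrm{NP}}
\newcommand{\conp}{\mathrm{coNP}}
\newcommand{\nppoly}{\mathrm{NP/poly}}
\newcommand{\pspace}{\mathrm{PSPACE}}
\newcommand{\sat}{\textsf{SAT}}
\newcommand{\qbf}{\textsf{QBF}}
\newcommand{\strips}{\textsf{STRIPS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\tup}[1]{\langle #1\rangle}

\title{The Size of Hints for Modified Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how much has to be stored about an instance so that it can be
solved in polynomial time after $k$ changes. A table of all answers has
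polynomial size when $k$ is constant, while Liberatore proved that no
polynomial hint copes with arbitrarily many changes unless the polynomial
hierarchy collapses. We give lower bounds for every fixed $k$. For
satisfiability, vertex cover, and \strips\ planning with positive
postconditions, hints of $N^{k/2-\varepsilon}$ bits do not suffice for
instances of length $N$, assuming that unsatisfiability is hard on average
for nondeterministic circuits of polynomial size. For unrestricted \strips\
planning, assuming only $\pspace\neq\Sigma^p_2$, hints of fixed length
cannot be even one bit shorter than the table, already on instances of size
linear in that of the initial state. Under the respective assumptions,
polynomial hints exist exactly when the number of changes is bounded by a
constant.
\end{abstract}

\section{Introduction}

A planner that has solved a problem may later be told that some of the
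facts it relied on are false. If this is foreseen, the planner can prepare.
Before the change is known, it works on the instance for as long as it likes
and stores a {\em hint}. When the change arrives, it uses the hint to decide
in polynomial time whether the goal can still be reached. The same scenario
makes sense for a formula that receives new clauses, or a graph that
receives new edges.

Liberatore~\cite{lib04} analyzed these three problems at the two ends of a
range. If the number of changes is constant, a table of all answers is a
hint of polynomial size. If it is unrestricted, hints of polynomial size
imply $\Sigma^p_2=\Pi^p_2$; for planning, this is Theorem~3 of that paper.
The negative result is obtained by writing a whole instance of a hard
problem into the change. It therefore needs $N^{\Omega(1)}$ changes on
instances of length $N$, and says nothing about $\log N$ or $\log\log N$
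changes. It also leaves open whether the table is wasteful: hints of $N^2$
bits might be enough for every constant number of changes. The difficulty is
that $k$ changes carry only $O(k\log N)$ bits, which is too little to encode
a hard instance.

In this paper we prove lower bounds for every fixed $k\geq1$. If $n$
elementary changes are possible, the table has
$T(n,k)=\binom n1+\cdots+\binom nk$ bits. For planning, an elementary change
is the deletion of a condition from the initial state.

\begin{description}

\item[Problems in NP.] For satisfiability, vertex cover, and planning with
positive postconditions, which are the three problems of~\cite{lib04}, hints
of $N^{k/2-\varepsilon}$ bits do not suffice for any $\varepsilon>0$
(Theorems~\ref{sat-main}, \ref{vc} and~\ref{plus-main}). This holds if, on
some samplable distribution, nondeterministic circuits of polynomial size
cannot recognize the unsatisfiable formulae with small error
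(Assumption~\ref{avg}).

\item[Unrestricted planning.] If negative postconditions are allowed, hints
of $T(n,k)-1$ bits imply $\pspace=\Sigma^p_2=\Pi^p_2$, even if they are only
required for instances with $O(n)$ conditions and operators of total size
$O(n)$ (Theorem~\ref{strips-main}).

\item[The threshold.] Under the respective assumptions, each of these four
problems has polynomial hints for $k(N)$ changes, with $k(N)$ nondecreasing,
if and only if $k(N)$ is bounded (Corollary~\ref{threshold}).

\end{description}

The assumption in the first item is an average-case form of
$\conp\not\subseteq\nppoly$. It only concerns circuits of polynomial size,
but it is not known to follow from the non-collapse of the polynomial
hierarchy. From $\conp\not\subseteq\nppoly$ alone we prove that $T(n,k)-1$
bits do not suffice for positive postconditions either
(Theorem~\ref{plus-exact}). The instances of that proof are longer than the
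table, so it does not give the threshold.

The complexity of reusing a plan was studied by Nebel and
Koehler~\cite{nk95}, and arbitrary hints belong to the theory of
compilability~\cite{cdls02}. Later results for unrestricted planning again
let the initial state vary arbitrarily~\cite{lib05,bj12}. The closest work
on small changes is in parameterized compilability~\cite{che05}. Adding $k$
unit clauses amounts to asking whether a clause of $k$ literals is entailed,
and the negative results we know for this problem assume the separation of
nonuniform parameterized classes introduced for the
purpose~\cite{haa15,bhls16}. One can also argue by padding, but this requires
exponential circuit lower bounds. We are not aware of an earlier lower bound
whose exponent grows with $k$ and that follows from superpolynomial hardness
alone.

Hints shared by $t$ independent instances are known as help
bits~\cite{abg03,beg14}. Drucker's direct product theorem~\cite{dru13}
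implies that, for polynomially large $t$, satisfiability needs $\Omega(t)$
of them unless $\conp\subseteq\nppoly$. We take from it the idea of turning
a hint into a nondeterministic circuit; see~\cite{ilt26} for a recent
related use of nondeterministic hardness. Such bounds cannot exceed the
total length of the $t$ instances. To go past this length we produce the
instances from a short seed, by a generator of the kind used
in~\cite{nw94,iw97}. Generators were used to condense hardness by
Buresh-Oppenheim and Santhanam~\cite{bs06}. Their usual analysis yields a
circuit with an NP oracle, which is worthless for a problem in NP. Our main
technical step, Lemma~\ref{erase}, is a different analysis that yields a
nondeterministic circuit for the complement. For unrestricted planning an NP
oracle does no harm, and we combine an amortization of the saved bit with
the method of Allender et al.~\cite{abk06}.

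\section{Propositional Satisfiability}

Satisfiability needs the simplest encodings, so we develop the definitions
and the main lemmas on it. They are then applied to the other problems.

\subsection{Changes and Hints}

Formulae, graphs and planning instances are written as lists, with their
objects numbered in binary. An instance has length $N$ and comes with
$n\leq N$ {\em elementary changes}. For satisfiability, it is a set of
clauses with a list of variables $d_1,\ldots,d_n$, and the $i$-th elementary
change adds the unit clause $d_i$. A {\em change} is a nonempty set
$D\subseteq\{1,\ldots,n\}$ of elementary changes, applied together. There
are $T(n,k)\leq n^k$ changes of size at most $k$. Our lower bounds remain
valid if further kinds of changes are permitted.

\begin{definition}
A {\em scheme for $k$ changes} on a class of instances consists of a
function $H$ from instances to binary strings and a deterministic
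polynomial-time algorithm $A$ with output in $\bits$. For every instance $x$
of the class and every change $D$ with $|D|\leq k$, the output $A(x,H(x),D)$
is the answer to the instance $x$ modified by $D$.
\end{definition}

The function $H$ need not be computable. The algorithm may answer anything
when the hint is wrong, and the degree of its running time may depend on
$k$. The scheme {\em uses $s$ bits} if $|H(x)|=s$, and {\em at most $s$
bits} if $|H(x)|\leq s$, for all instances with $n$ large enough. Appending
$10\cdots0$ turns hints of at most $s$ bits into hints of exactly $s+1$. All
the unmodified instances in our proofs have an evident solution, so nothing
changes if $A$ is also given that solution.

The size of a circuit is its number of wires. A nondeterministic circuit $C$
has additional inputs that are guessed, and $C(x)=1$ if some guess makes it
accept $x$. Logarithms are in base two.

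The following lemma turns a small preference for negative instances into a
circuit that recognizes them. It adapts the minimax proof of the hard-core
lemma~\cite{imp95}, which is due to Nisan. Call a distribution
{\em $K$-flat} if no point has probability above $1/K$.

\begin{lemma}\label{boost}
Let $X_0,X_1\subseteq\bits^\ell$ be disjoint, $K\geq1$ an integer, and
$\gamma>0$. Suppose that for all $K$-flat distributions $\nu_0$ on $X_0$ and
$\nu_1$ on $X_1$ there is a nondeterministic circuit $C$ of size at most $Q$
with
\[
\E_{x\sim\nu_0}C(x)-\E_{x\sim\nu_1}C(x)\geq\gamma .
\]
Then a nondeterministic circuit of size polynomial in $Q$, $\ell$ and
$1/\gamma$ rejects fewer than $K$ elements of $X_0$ and accepts fewer than
$K$ elements of $X_1$.
\end{lemma}

\begin{proof}
If one of the two sets has fewer than $K$ elements, a constant circuit
suffices. Otherwise the pairs $(\nu_0,\nu_1)$ form a nonempty polytope, on
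which the displayed difference is linear. By the minimax theorem, a single
distribution over circuits of size at most $Q$ has expected difference at
least $\gamma$ for all pairs. By Hoeffding's inequality and a union bound,
there is a list of $O(\ell/\gamma^2)$ such circuits for which, for every
$x$, the fraction $a(x)$ that accept $x$ is within $\gamma/3$ of the
acceptance probability under this distribution. Hence
$\E_{\nu_0}a>\E_{\nu_1}a$ for all pairs.

Let $B_0$ consist of $K$ elements of $X_0$ with the lowest values of $a$,
and $B_1$ of $K$ elements of $X_1$ with the highest. Put
$\theta=\max_{B_0}a$. The uniform distributions on $B_0$ and $B_1$ are
$K$-flat, so $\theta>\min_{B_1}a$. Thus fewer than $K$ elements of $X_0$
have $a(x)<\theta$, and fewer than $K$ elements of $X_1$ have
$a(x)\geq\theta$. A nondeterministic circuit checks $a(x)\geq\theta$ by
making one guess for each circuit of the list and counting the accepted
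guesses.
\end{proof}

\subsection{Independent Formulae}

We first allow the instance to contain a separate formula for each change.
Let $\mathcal F_m$ be the set of formulae made of $m$ clauses of three
literals over $m$ fixed variables, with repetitions allowed. Every 3CNF
formula can be padded to this form.

\begin{lemma}\label{help}
Let $t=t(m)\geq1$ be polynomially bounded. Suppose that for all large $m$
there is a nondeterministic circuit $R$ of polynomial size with the
following property. For all $G_1,\ldots,G_t\in\mathcal F_m$, at most
$2^{t-1}$ strings $y\in\bits^t$ have $R(G_1,\ldots,G_t,y)=1$, and one of
them is the string that tells which $G_j$ are satisfiable. Then
$\conp\subseteq\nppoly$.
\end{lemma}

\begin{proof}
Let $\nu_0$ and $\nu_1$ be distributions on the unsatisfiable and on the
satisfiable formulae of $\mathcal F_m$. Draw independently $U_j\sim\nu_0$
and $S_j\sim\nu_1$ for $j\leq t$, and a uniform $y\in\bits^t$. For
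$0\leq i\leq t$, let $p_i$ be the probability that $R$ accepts when
$G_j=U_j$ if $j>i$ and $y_j=0$, and $G_j=S_j$ otherwise.

For $i=0$ the string $y$ is the correct one, so $p_0=1$. For $i=t$ it is
independent of the formulae, so $p_t\leq1/2$. Hence
$p_{i-1}-p_i\geq1/(2t)$ for some $i$. These two experiments differ only when
$y_i=0$, and then only in having $U_i$ or $S_i$ in position $i$. We can
therefore fix a string $y$ with $y_i=0$ and all other formulae so that $R$,
as a circuit in $G_i$, accepts $U_i$ with probability at least $1/t$ higher
than $S_i$. Lemma~\ref{boost} with $K=1$ gives a nondeterministic circuit of
polynomial size that accepts exactly the unsatisfiable formulae of
$\mathcal F_m$.
\end{proof}

The inclusion $\conp\subseteq\nppoly$ implies
$\Sigma^p_3=\Pi^p_3$~\cite{yap83}. If $\delta$ is a clause and $G$ a set of
clauses, $\delta\vee G$ is obtained by disjoining $\delta$ to each clause of
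$G$.

\begin{theorem}\label{sat-exact}
Let $k\geq1$. If satisfiability, on formulae with at most $n+\sqrt n$
variables, has a scheme for $k$ changes that uses $\binom nk-1$ bits, then
$\conp\subseteq\nppoly$.
\end{theorem}

\begin{proof}
Let $n=m^2$ and $t=\binom nk$. Given a formula $G_D\in\mathcal F_m$ for each
change $D$ of size exactly $k$, take new variables $d_1,\ldots,d_n$ and let
\[
F=\bigcup_{|D|=k}\Big(\big(\textstyle\bigvee_{i\in D}\neg d_i\big)\vee G_D\Big).
\]
Making all $d_i$ false satisfies $F$. After the change $D$, every model
satisfies $G_D$. Conversely, a model of $G_D$ extends to the modified
formula by making $d_i$ true exactly for $i\in D$. The circuit $R$ builds
$F$, guesses a string of $t-1$ bits, runs $A$ with it on the $t$ changes,
and accepts if the outputs form $y$. It satisfies the hypothesis of
Lemma~\ref{help}.
\end{proof}

\subsection{Instances with a Short Description}

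The formula just built is longer than its table. To obtain hints longer than
the instance, we need many questions with a short common description.

Let $\ell\geq2$, and let $p$ be the least prime with $p\geq\ell$, so that
$p\leq2\ell$. A {\em seed} $\sigma=(z,M)$ consists of a string $z$ indexed
by $\mathbb Z_p\times\mathbb Z_p$ and an $\ell\times\ell$ matrix $M$ over
$\mathbb Z_2$. For $1\leq j<2^\ell$, let $P_j$ be the polynomial over
$\mathbb Z_p$ whose coefficients are the digits of $j$ in base $p$. Define
\[
S_j=\{(u,P_j(u)) : 0\leq u<\ell\},
\qquad
x_j(\sigma)=z|_{S_j}\oplus Mj\ \in\bits^\ell ,
\]
where in the product $j$ is a vector of $\ell$ bits. This is the design of
Nisan and Wigderson~\cite{nw94}, combined with a second generator as
in~\cite{iw97}. The string $x_j(\sigma)$ is computable from $\sigma$ and $j$
in time polynomial in $\ell$.

\begin{lemma}\label{seed}
Let $1\leq i\leq t<2^\ell$.
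\begin{enumerate}
\item For a uniform seed, $x_1,\ldots,x_t$ are uniform and pairwise
independent.
\item Let $\rho$ consist of $M$ and the bits of $z$ outside $S_i$. The map
$\sigma\mapsto(x_i,\rho)$ is a bijection. For fixed $\rho$, circuits of size
polynomial in $\ell$ and $t$ compute from $x_i$ the seed, and any given
Boolean function of $x_j$ for $j\leq t$, $j\neq i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Distinct nonzero vectors $j,j'$ are linearly independent over $\mathbb Z_2$,
so $Mj$ and $Mj'$ are independent and uniform. This proves the first claim.
The seed is recovered from $z|_{S_i}=x_i\oplus Mi$. For $j\neq i$ the
polynomial $P_i-P_j$ is nonzero and has degree at most $\log t$, so
$|S_i\cap S_j|\leq\log t$. For fixed $\rho$, then, $x_j$ depends on at most
$\log t$ bits of $x_i$, and any function of it is a table of at most $t$
entries.
\end{proof}

The proof of Lemma~\ref{help} cannot be repeated, since a seed does not
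allow replacing negative instances by positive ones. We leave the instances
alone and instead erase positive answers, one at a time. A test that accepts
few strings must notice this after few erasures. Now, writing $0$ in the
position of an unknown instance is one more erasure exactly when that
instance is positive. The test therefore prefers negative instances.

\begin{lemma}\label{erase}
Let $f:\bits^\ell\to\bits$. Let $t<2^\ell$, $K\leq2^\ell$ and $s$ be positive
integers such that $\delta=K/2^\ell$ satisfies $\delta t\geq64(s+2)^2$.
Write
\[
y(\sigma)=f(x_1(\sigma))\cdots f(x_t(\sigma)).
\]
Suppose that $R$ is a nondeterministic circuit such that, for every seed
$\sigma$, at most $2^s$ strings $y$ have $R(\sigma,y)=1$, and $y(\sigma)$ is
one of them. Then a nondeterministic circuit of size polynomial in $\ell$,
$t$ and the size of $R$ computes $1-f$ on all but a fraction $2\delta$ of
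the inputs.
\end{lemma}

\begin{proof}
Put $m=\delta t$ and $q=s+2$, so $m\geq64q^2$. Let $\nu_0$ and $\nu_1$ be
$K$-flat distributions on $f^{-1}(0)$ and $f^{-1}(1)$. By Lemma~\ref{boost},
it is enough to find a circuit of polynomial size whose acceptance
probability is higher by $1/(4q)$ under $\nu_0$ than under $\nu_1$.

{\em Marked positions.} Let $\mu(x)=K\nu_{f(x)}(x)$, a number in $[0,1]$.
Choose a uniform seed and independent uniform numbers
$u_1,\ldots,u_t\in[0,1)$. For $b\in\bits$, let
\[
Z_b=\{j : f(x_j)=b\mbox{ and }u_j<\mu(x_j)\}.
\]
If $f(x)=b$, the probability that $j\in Z_b$ and $x_j=x$ is
$\delta\nu_b(x)$. Thus $j\in Z_b$ has probability $\delta$, and given this
event $x_j$ has distribution $\nu_b$. For fixed $b$ these events are
pairwise independent, so $|Z_b|$ has mean $m$ and variance at most $m$.
Consequently
\begin{equation}\label{concentration}
\E\,\big||Z_b|/m-1\big|\leq\frac1{\sqrt m}\leq\frac1{8q},
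\qquad
\Pr[\,|Z_1|<m/2\,]\leq\frac4m\leq\frac14 .
\end{equation}

{\em Erasures.} Let $\varphi_r$ be the fraction of the $r$-element sets
$B\subseteq Z_1$ such that $R(\sigma,\cdot)$ accepts $y(\sigma)$ with the
positions in $B$ set to $0$. Let $\varphi_r=0$ if $|Z_1|<r$. This is a
random variable with values in $[0,1]$, and $\varphi_0=1$.

Different sets $B$ give different strings. If $|Z_1|\geq m/2$, then
$|Z_1|\geq2q$, so $Z_1$ has at least $2^q$ subsets of size $q$ and
$\varphi_q\leq2^{s-q}=1/4$. By~(\ref{concentration}),
$\E\varphi_q\leq1/2$. Hence some $r<q$ satisfies
\begin{equation}\label{drop}
\E\varphi_r-\E\varphi_{r+1}\geq\frac1{2q}.
\end{equation}

{\em The circuit.} On input $x$, proceed as follows.
\begin{enumerate}
\itemsep=0pt
\item Choose uniformly a position $i$, a value $\rho$, the numbers $u_j$ for
$j\neq i$, and an ordering of the positions.
\item Let $\sigma$ be the seed determined by $\rho$ and $x_i=x$. Find
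$Z_1\setminus\{i\}$, and reject if it has fewer than $r$ elements. Otherwise
let $B$ consist of its first $r$ elements in the ordering.
\item Let $y_j=0$ for $j\in B\cup\{i\}$, and $y_j=f(x_j)$ for the other $j$.
Output $R(\sigma,y)$.
\end{enumerate}
The value $f(x)$ is never used. Once the choices of the first step are
fixed, both $f(x_j)$ and the membership of $j$ in $Z_1$, for $j\neq i$, are
Boolean functions of $x_j$. By Lemma~\ref{seed}, the procedure is then a
deterministic circuit of polynomial size followed by one unnegated call to
$R$. It is thus a nondeterministic circuit of polynomial size.

Let $p_b$ be the acceptance probability for $x\sim\nu_b$. For each $i$, the
event $i\in Z_b$ depends only on $(x_i,u_i)$, which is independent of $\rho$
and of the other $u_j$. Running the procedure with position $i$ on
$x\sim\nu_b$ is therefore the same as choosing the seed and all $u_j$ as at
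the beginning of the proof, conditioned on $i\in Z_b$. Let $\alpha_i$ be the
probability over the ordering that the procedure accepts with position $i$,
given the seed and the $u_j$. Then
\[
p_b=\frac1t\sum_{i=1}^t\E[\alpha_i\mid i\in Z_b]
=\frac1m\,\E\sum_{i\in Z_b}\alpha_i .
\]
If $i\in Z_0$, position $i$ of $y(\sigma)$ is already $0$ and $B$ is a
uniform $r$-element subset of $Z_1$, so $\alpha_i=\varphi_r$. If $i$ is
uniform in $Z_1$, then $B\cup\{i\}$ is a uniform $(r+1)$-element subset of
$Z_1$, so $\sum_{i\in Z_1}\alpha_i=|Z_1|\varphi_{r+1}$. When $Z_1$ is too
small, both sides of these equalities are zero. By~(\ref{concentration})
and~(\ref{drop}),
\[
p_0-p_1
=\E\Big[\frac{|Z_0|}m\varphi_r\Big]-\E\Big[\frac{|Z_1|}m\varphi_{r+1}\Big]
\geq\frac1{2q}-\frac2{8q}=\frac1{4q}.
\]
The choices of the first step do not depend on $x$, so they can be fixed
without lowering this difference.
\end{proof}

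\subsection{Arbitrary Distributions}

A {\em sampler} is a family of deterministic circuits $S_\ell$ of polynomial
size, where $S_\ell$ maps $\ell$ random bits to a formula, written with a
number of bits that depends only on $\ell$.

\begin{assumption}\label{avg}
There are a sampler and a constant $c\geq1$ such that no polynomial-size
family of nondeterministic circuits decides unsatisfiability, for all large
$\ell$, with error probability at most $\ell^{-c}$ on the output of
$S_\ell$.
\end{assumption}

Both rejecting an unsatisfiable formula and accepting a satisfiable one
count as errors. The assumption follows, for example, from Rudich's
conjecture that super-bits exist~\cite{rud97}. A super-bit is a generator of
polynomial size, from $m$ to $m+1$ bits, such that nondeterministic circuits
of polynomial size cannot accept uniform strings noticeably more often than
its outputs. Sample a uniform string or an output with equal probability,
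and produce a formula stating that this string is in the range of the
generator. A circuit with error $1/\ell$ would accept uniform strings with
probability at least $1/2-2/\ell$, and outputs with probability at most
$2/\ell$.

Lemma~\ref{erase} concerns the uniform distribution, and will give the
following statement.

\begin{quote}
(U) There is a polynomial $Q$ such that, for all large $\ell$ and every
$f:\bits^\ell\to\bits$ computed by a nondeterministic circuit of size at
most $\ell$, some nondeterministic circuit of size at most $Q(\ell)$
computes $1-f$ on all but a fraction $1/\ell$ of the inputs.
\end{quote}

We pass to samplers by the hashing method of Impagliazzo and
Levin~\cite{il90}. Some care is needed, because the circuit does not know
the probability of its input and cannot check the answers it obtains.

\begin{lemma}\label{samplers}
If {\rm(U)} holds, then Assumption~\ref{avg} is false.
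\end{lemma}

\begin{proof}
Fix a sampler, a constant $c$ and a large $\ell$. Write $S=S_\ell$, let
$p(x)$ be the probability that $S$ outputs $x$, and let
$\lambda=\lceil(c+2)\log\ell\rceil\leq\ell$. Let $g$ be a uniformly random
affine map from $\bits^{2\ell}$ to $\bits^\ell$, whose arguments we read as
numbers. Let $h$ be a uniformly random linear map from the strings of the
length output by $S$ to $\bits^{3\ell}$, and let $h_i(x)$ be the first
$i+\lambda$ bits of $h(x)$.

For $0\leq i\leq2\ell$ and $v\in\bits^{i+\lambda}$, let $f_i(g,h,v)=1$ if,
for some $u<2^i$, the formula $S(g(u))$ is satisfiable and
$h_i(S(g(u)))=v$. These functions have nondeterministic circuits of
polynomial size. Add enough unused inputs, apply (U), and fix the added
inputs by averaging. This gives nondeterministic circuits $C_i$ of
polynomial size that compute $1-f_i$ on all but a fraction $2^{-4\lambda}$
of the triples $(g,h,v)$.

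Our circuit $C$, on input $x$, guesses $j\leq2\ell$ and $u<2^j$. It accepts
if $S(g(u))=x$ and $C_i(g,h,h_i(x))=1$ for all $i\leq j$.

For $p(x)>0$, let $J(x)$ be the least integer with
$2^{J(x)}p(x)\geq2^\lambda$. Then $0\leq J(x)\leq2\ell$ and
$p(x)<2^{\lambda+1-J(x)}$. Draw $x$ from the sampler, independently of $g$
and $h$, and consider three events.

\begin{enumerate}
\item No $u<2^{J(x)}$ has $S(g(u))=x$. The values $g(u)$ are uniform and
pairwise independent, and the expected number of such $u$ is at least
$2^\lambda$. By Chebyshev's inequality, the probability is at most
$2^{-\lambda}$.

\item For some $i\leq2\ell$ and $u<2^i$, the formula $S(g(u))$ differs from
$x$ but has the same image under $h_i$. By a union bound, the probability is
at most $(2\ell+1)2^{-\lambda}$.

\item For some $i\leq J(x)$, the circuit $C_i$ errs on $(g,h,h_i(x))$. Fix
$i$ and define
\[
\omega(g,h,v)=2^{i+\lambda}\sum_{x:\ J(x)\geq i,\ h_i(x)=v}p(x).
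\]
The probability for this $i$ is the mean, over uniform triples, of $\omega$
times the indicator of an error of $C_i$. Distinct strings collide under
$h_i$ with probability $2^{-i-\lambda}$, so
\[
\E\,\omega^2\leq1+2^{i+\lambda}\sum_{x:\ J(x)\geq i}p(x)^2
\leq1+2^{2\lambda+1}\leq2^{2\lambda+2}.
\]
By the Cauchy--Schwarz inequality that mean is at most
$2^{\lambda+1}2^{-2\lambda}$. Summing over $i$ gives
$2(2\ell+1)2^{-\lambda}$.
\end{enumerate}

The total is at most $(6\ell+4)2^{-\lambda}\leq\ell^{-c}$. Suppose that none
of the events occurs, and let $j_0\leq J(x)$ be the least $j\geq0$ for which
some $u<2^j$ has $S(g(u))=x$. If $x$ is unsatisfiable, then
$f_i(g,h,h_i(x))=0$ for all $i$, so $C$ accepts by guessing $j_0$. If $x$ is
satisfiable, then $f_{j_0}(g,h,h_{j_0}(x))=1$, so $C_{j_0}$ rejects. Every
guess with $S(g(u))=x$ has $j\geq j_0$, and therefore $C$ rejects. Finally,
fix $g$ and $h$ so that the error probability over $x$ is at most
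$\ell^{-c}$.
\end{proof}

\subsection{Hints Longer than the Instance}

It remains to let $k$ changes select one of the strings $x_j$. The next
definition isolates what is needed from a problem for this purpose.

\begin{definition}
A problem is {\em $k$-addressable} if the following can be done in time
polynomial in $w$. We are given $w=2^b$ and a 3CNF formula $G$ with at most
$w$ clauses and at most $w$ variables, $kb$ of which are designated as the
{\em address}. We produce an instance of length $O(w\log^2w)$ with at least
$w$ elementary changes, and for each assignment $v$ to the address a change
$D_v$ of size $k$. The instance modified by $D_v$ is positive if and only if
$v$ extends to a model of $G$.
\end{definition}

\begin{lemma}\label{address}
Let $k\geq1$ and $\varepsilon>0$. Under Assumption~\ref{avg}, a
$k$-addressable problem has no scheme for $k$ changes that uses at most
$N^{k/2-\varepsilon}$ bits.
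\end{lemma}

\begin{proof}
We may suppose $\varepsilon<k/2$. By Lemma~\ref{samplers}, it is enough to
derive (U) from a scheme. Let $f$ be as in (U).

There is an absolute constant $c_0$ with the following property. For every
seed $\sigma$ and every address length less than $\ell$, there is a 3CNF
formula $G_\sigma$ with at most $\ell^{c_0}$ clauses and variables in which
an address $v$, read as a number, extends to a model if and only if
$f(x_{v+1}(\sigma))=1$. It is obtained in polynomial time by composing the
circuit of the generator with that of $f$ and introducing a variable for
each gate.

Let $w=2^b$ be the least power of two that is at least
$\ell^{\max(c_0,2/\varepsilon)}$, and let $t=w^k$. The address length $kb$
is $O(\log\ell)$, hence less than $\ell$ for large $\ell$. The instance
produced from $w$ and $G_\sigma$ has $t$ changes $D_v$, whose answers form
the string $y(\sigma)$. Its hint has $O(w^{k/2-\varepsilon}\log^kw)$ bits,
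which for large $\ell$ is less than $s=\lceil w^{k/2-3\varepsilon/4}\rceil$.

Let $R(\sigma,y)$ build this instance, guess a string of length less than
$s$, run $A$ with it on the $t$ changes, and accept if the outputs form $y$.
For every seed, $R$ accepts $y(\sigma)$ and at most $2^s$ strings in all.
Its size is bounded by a polynomial in $\ell$ that does not depend on $f$.

Let $\delta$ be the power of two with $1/(4\ell)<\delta\leq1/(2\ell)$. For
large $\ell$ the number $\delta2^\ell$ is a positive integer, and
\[
64(s+2)^2\leq w^{k-\varepsilon}\leq t/\ell^2\leq\delta t .
\]
Lemma~\ref{erase} now gives the circuit required by (U).
\end{proof}

\begin{theorem}\label{sat-main}
Let $k\geq1$ and $\varepsilon>0$. Under Assumption~\ref{avg},
satisfiability has no scheme for the addition of $k$ unit clauses that uses
at most $N^{k/2-\varepsilon}$ bits.
\end{theorem}

\begin{proof}
We show that the problem is $k$-addressable. Split the address of $G$ into
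$k$ blocks of $b$ variables. Take a new variable $a$, and a new variable
$d_{i,u}$ for each block $i$ and each $u\in\bits^b$. The elementary changes
add the $kw$ unit clauses $d_{i,u}$. The formula $F$ consists of $a\vee G$
and, for each $i$ and $u$, of the clauses
\[
\neg d_{i,u}\vee\neg a,
\qquad
\neg d_{i,u}\vee l_1,\ \ldots,\ \neg d_{i,u}\vee l_b ,
\]
where $l_1,\ldots,l_b$ are the literals stating that block $i$ has value
$u$. There are $O(w\log w)$ clauses of at most four literals, so the length
is $O(w\log^2w)$. Making $a$ true and all $d_{i,u}$ false satisfies $F$.

For $v=(v_1,\ldots,v_k)$, the change $D_v$ adds
$d_{1,v_1},\ldots,d_{k,v_k}$. It forces $a$ to be false and the address to
be $v$, so every model of the modified formula gives a model of $G$
extending $v$. Conversely, such a model of $G$ satisfies the modified
formula once $a$ is made false and exactly the $k$ added variables $d_{i,u}$
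are made true.
\end{proof}

\subsection{Summary}

For the addition of $k$ unit clauses out of $n$, we have the following
picture.

\begin{enumerate}
\item A hint of $T(n,k)=(1+O(1/n))\binom nk$ bits is always enough.
\item Unless $\conp\subseteq\nppoly$, a hint of $\binom nk-1$ bits is not
enough, on formulae with $n+\sqrt n$ variables and polynomially many
clauses.
\item Under Assumption~\ref{avg}, a hint of $N^{k/2-\varepsilon}$ bits is
not enough, where $N$ is the length of the formula.
\end{enumerate}

The formula $F$ becomes unsatisfiable after the change $D$ exactly when it
entails $\bigvee_{i\in D}\neg d_i$. Under Assumption~\ref{avg}, therefore,
the entailment of clauses of $k$ literals cannot be compiled into size
$g(k)N^c$, for any function $g$ and constant $c$.

\section{Vertex Cover}

An instance is now a graph, a bound on the size of the cover, and a list of
$n$ edges that may be added. A change leaves the bound as it is. Both
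results on satisfiability carry over, because adding a unit clause can be
simulated by adding an edge, as observed in~\cite{lib04}.

Let $F$ be a set of nonempty clauses over a set of variables $X$ that
includes $d_1,\ldots,d_n$. The graph has two adjacent nodes $x$ and $\neg x$
for each variable. For each clause it has a clique with one node per
literal, each joined to the node of its literal. It also has isolated nodes
$d_1',\ldots,d_n'$, and the $i$-th elementary change joins $d_i$ to $d_i'$.
The bound is $|X|+\sum_{\gamma\in F}(|\gamma|-1)$.

A cover within the bound must contain exactly one node of each variable, all
nodes but one of each clique, and nothing else. Its literal nodes describe
an assignment. The node left out of a clique must be joined to a true
literal, and an added edge is covered only if $d_i$ is true. Conversely,
every model of the modified formula gives such a cover. The graph and the
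formula therefore have the same answer after every change.

\begin{theorem}\label{vc}
Let $k\geq1$ and $\varepsilon>0$. Under Assumption~\ref{avg}, vertex cover
has no scheme for the addition of $k$ edges that uses at most
$N^{k/2-\varepsilon}$ bits. Unless $\conp\subseteq\nppoly$, it has none that
uses $\binom nk-1$ bits, where $n$ is the number of listed edges.
\end{theorem}

\begin{proof}
The formula in the proof of Theorem~\ref{sat-main} gives a graph with
$O(w\log w)$ nodes and edges. Hence vertex cover is $k$-addressable, and
Lemma~\ref{address} applies. The translation takes polynomial time and
preserves $n$, so the second claim follows from Theorem~\ref{sat-exact}.
\end{proof}

\section{Planning}

A \strips\ instance $\tup{\mathcal P,\mathcal O,\I,\mathcal G}$ specifies
conditions, operators, an initial state and a goal. A state is the set of
the conditions that currently hold. An operator
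$\tup{\phi,\eta,\alpha,\beta}$ applies in a state that contains $\phi$ and
is disjoint from $\eta$; it adds $\alpha$ and removes $\beta$. The goal
$\tup{\mathcal M,\mathcal N}$ is met by the states that contain $\mathcal M$
and are disjoint from $\mathcal N$. The question is whether some sequence of
operators, a plan, leads from $\I$ to such a state. This problem is
PSPACE-complete, and it is NP-complete if all postconditions are positive,
that is, if always $\beta=\emptyset$~\cite{byl94}.

We write $\I=\{a_1,\ldots,a_n\}$, and the $i$-th elementary change deletes
$a_i$ from the initial state. The conditions, the operators and the goal
never change. As in~\cite{lib04}, each instance below has an operator $e$
that reaches the goal in one step and is disabled by any change.

We begin with positive postconditions, the case treated in Theorem~3
of~\cite{lib04}.

\begin{theorem}\label{plus-main}
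Let $k\geq1$ and $\varepsilon>0$. Under Assumption~\ref{avg}, planning with
positive postconditions has no scheme for the deletion of $k$ conditions
from the initial state that uses at most $N^{k/2-\varepsilon}$ bits.
\end{theorem}

\begin{proof}
Let $F=\{\gamma_1,\ldots,\gamma_m\}$ be the formula in the proof of
Theorem~\ref{sat-main}, with the variables $d_{i,u}$ renamed
$d_1,\ldots,d_n$. The conditions are $a_1,\ldots,a_n$, $c_1,\ldots,c_m$, and
$t_x,f_x$ for each variable $x$. The goal is to make all $c_j$ true. The
operators are $e=\tup{\I,\emptyset,\{c_1,\ldots,c_m\},\emptyset}$ and
\[
\begin{array}{ll}
\tup{\emptyset,\{f_x\},\{t_x\},\emptyset},\quad
\tup{\emptyset,\{t_x\},\{f_x\},\emptyset}
  & \mbox{if $x$ is none of the $d_i$,}\\[2pt]
\tup{\emptyset,\{a_i\},\{t_x\},\emptyset},\quad
\tup{\{a_i\},\emptyset,\{f_x\},\emptyset}
  & \mbox{if $x=d_i$,}\\[2pt]
\tup{\{t_x\},\emptyset,\{c_j\},\emptyset}
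  & \mbox{if $x$ is a literal of $\gamma_j$,}\\[2pt]
\tup{\{f_x\},\emptyset,\{c_j\},\emptyset}
  & \mbox{if $\neg x$ is a literal of $\gamma_j$.}
\end{array}
\]
No operator affects any $a_i$, so $e$ never applies after a change $D$. No
reachable state contains both $t_x$ and $f_x$. A plan thus describes a
partial assignment that satisfies every clause, in which $d_i$ can be true
only for $i\in D$ and false only for $i\notin D$. Conversely, such an
assignment gives a plan. Hence a plan exists if and only if $F$ has a model
in which $d_i$ is true exactly for $i\in D$.

For $D=D_v$, the proof of Theorem~\ref{sat-main} shows that this happens if
and only if $v$ extends to a model of $G$. The instance has length
$O(w\log^2w)$. The problem is therefore $k$-addressable, and
Lemma~\ref{address} applies.
\end{proof}

If many operators are allowed, a worst-case assumption determines the size
of the hint exactly.

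\begin{theorem}\label{plus-exact}
Let $k\geq1$. If planning with positive postconditions, on instances with at
most $n+3\sqrt n$ conditions, has a scheme for $k$ changes that uses
$T(n,k)-1$ bits, then $\conp\subseteq\nppoly$.
\end{theorem}

\begin{proof}
Let $n=m^2$, and let a formula $G_D\in\mathcal F_m$ be given for each of the
$t=T(n,k)$ changes of size at most $k$. Use the conditions $a_1,\ldots,a_n$,
$c_1,\ldots,c_m$, and $t_x,f_x$ for the $m$ variables. The goal, the
operator $e$, and the two operators that choose the value of a variable are
as in the previous proof. For each $D$, each $j$ and each literal of the
$j$-th clause of $G_D$, add the operator
\[
\tup{\{a_i: i\notin D\}\cup\{l\},\ \{a_i: i\in D\},\ \{c_j\},\ \emptyset},
\]
where $l=t_x$ if the literal is $x$, and $l=f_x$ if it is $\neg x$. After
the change $D$, neither $e$ nor the operators made for other changes apply.
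A plan then exists if and only if $G_D$ is satisfiable. Guessing the hint
and running $A$ on all $t$ changes gives the circuit of Lemma~\ref{help}.
\end{proof}

With negative postconditions we can have at once the exact bound, short
instances, and a worst-case assumption. The {\em size} of a planning
instance is the number of its conditions plus the total number of
preconditions and postconditions of its operators.

For a language $Q$, a {\em $Q$-circuit} is a deterministic circuit that may
have gates deciding $Q$. Let \qbf\ be the set of true quantified Boolean
formulae in prenex conjunctive form, in an encoding that allows padding. A
{\em program} is the binary description of a circuit with \sat\ and \qbf\
gates, listing its inputs and wires. If a program $C$ has $r$ inputs, $C(j)$
is its output on the $r$ least significant bits of the number $j$. Programs
can be evaluated in linear space, and every language in PSPACE has programs
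of polynomial length.

Number the changes from $1$, by increasing size and then lexicographically,
and let $\mathrm{rank}(D)$ be the number of $D$. The changes of size at most
$k$ have ranks $1,\ldots,T(n,k)$.

\begin{lemma}\label{simulate}
There is a constant $c_1$ for which the following holds. Given $n\geq2$, a
program $C$ of at most $n$ bits and a number $0\leq o<2^n$, one can build in
time polynomial in $n$ a planning instance $\Pi(n,C,o)$ with $|\I|=n$, size
at most $c_1n$, and a plan of one step. After a change $D$, it has a plan if
and only if $C(o+\mathrm{rank}(D))=1$.
\end{lemma}

\begin{proof}
The rank of $D$ can be found in space $O(n)$ by enumerating all changes, so
$C(o+\mathrm{rank}(D))$ is computable in space $O(n)$. By enlarging the
alphabet, we obtain a fixed deterministic one-tape machine that computes it,
moves at every step, and never leaves the $n$ cells of its input. Cell $i$
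initially holds the $i$-th bits of $C$ (or a blank) and of $o$, an end mark
if needed, and a bit telling whether $i\in D$. Call this symbol $\tau_i^1$
if $i\in D$, and $\tau_i^0$ otherwise.

We simulate the machine as in~\cite{byl94}, after loading its tape from the
initial state. The conditions are $a_i$, $b_i$, $\mathit{cell}_{i,\tau}$ and
$\mathit{head}_{i,q}$, for every cell $i$, symbol $\tau$ and state $q$,
together with $\mathit{run}$ and $g$. The goal is to make $g$ true. With
$q_0$ the initial and $q_1$ the accepting state, the operators are
$e=\tup{\I,\emptyset,\{g\},\emptyset}$ and, for all $i$,
\begin{gather*}
\tup{\{a_i\},\{b_i\},\{b_i,\mathit{cell}_{i,\tau_i^0}\},\emptyset},\qquad
\tup{\emptyset,\{a_i,b_i\},\{b_i,\mathit{cell}_{i,\tau_i^1}\},\emptyset},\\
\tup{\{b_1,\ldots,b_n\},\{\mathit{run}\},
     \{\mathit{run},\mathit{head}_{1,q_0}\},\emptyset},\qquad
\tup{\{\mathit{head}_{i,q_1}\},\emptyset,\{g\},\emptyset},
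\end{gather*}
where the third operator is included once. In addition, there is an operator
for each cell $i$ and each transition from $(q,\tau)$ to $(q',\tau')$ that
moves to an existing cell $i'$. It requires $\mathit{head}_{i,q}$ and
$\mathit{cell}_{i,\tau}$, adds $\mathit{head}_{i',q'}$ and
$\mathit{cell}_{i,\tau'}$, removes $\mathit{head}_{i,q}$, and removes
$\mathit{cell}_{i,\tau}$ if $\tau'\neq\tau$. The size is $O(n)$.

After a change, $e$ never applies. Each cell can be loaded only once, and
only with the correct symbol. The machine can be started only once, when all
cells are loaded. From then on the states reached are the configurations of
its computation, so $g$ can be made true exactly when it accepts.
\end{proof}

Saving one bit of a table does not compress it, since $A$ also receives the
program. We therefore use the same program for $n+2$ tables, so that the
saved bits pay for it. Fix $k$ and let $L(n)=(n+2)T(n,k)$. A string of
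length $L(n)$ is {\em $n$-simple} if it equals $C(1)\cdots C(L(n))$ for a
program $C$ of at most $n$ bits.

\begin{lemma}\label{amortize}
Suppose that the instances $\Pi(n,C,o)$ have a scheme for $k$ changes that
uses $T(n,k)-1$ bits. Then there are sets $W_n\subseteq\bits^{L(n)}$ such
that $\{(1^n,y):y\in W_n\}$ is in $\np$ and, for all large $n$, the set
$W_n$ contains every $n$-simple string but at most half of all strings of
length $L(n)$.
\end{lemma}

\begin{proof}
Write $T=T(n,k)$, and take $n$ large enough that $L(n)<2^n$. Choose a
program $C$ of at most $n$ bits and strings $h_0,\ldots,h_{n+1}$ of $T-1$
bits. List the outputs $A(\Pi(n,C,iT),h_i,D)$ for $i=0,\ldots,n+1$ and, for
each $i$, for the first $T$ changes in order. Let $W_n$ be the set of all
strings obtained in this way. Membership is in NP. By Lemma~\ref{simulate},
the correct hints give $C(1)\cdots C(L(n))$. The number of choices is at
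most $2^{n+1}2^{(n+2)(T-1)}=2^{L(n)-1}$.
\end{proof}

The complement of $W_n$ is a dense set of strings that cannot be produced in
small space from a short description. Allender et al.~\cite{abk06} showed
that such sets are as powerful as PSPACE, and the proof below follows their
argument. It uses three known results. The first and the third are proved by
black-box reductions, and hold for every oracle $Q$; see~\cite{km02,abk06}.

\begin{fact}[\cite{bfnw93}]\label{amplify}
Suppose that every language in $\pspace$ is decided, for some constant $c$
and all large $\ell$, on a fraction at least $1/2+\ell^{-c}$ of the strings
of length $\ell$ by $Q$-circuits of polynomial size. Then every language in
$\pspace$ has $Q$-circuits of polynomial size.
\end{fact}

\begin{fact}[\cite{sha92}]\label{ip}
Every language in $\pspace$ has an interactive proof with error at most
$1/3$ whose honest prover is computable in polynomial space.
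\end{fact}

\begin{fact}[\cite{iw97,km02}]\label{derandomize}
For every $\eta>0$ there are $\eta'>0$ and a polynomial-time algorithm with
the following property. Given the truth table of a function of $r$ bits, $r$
large, that has no $Q$-circuit of size at most $2^{\eta r}$, it outputs a
list of strings. For every $Q$-circuit of size at most $2^{\eta'r}$, the
fraction of these strings (cut to its input length) that it accepts is
within $1/7$ of its acceptance probability on a uniform input.
\end{fact}

\begin{theorem}\label{strips-main}
Let $k\geq1$, and consider the \strips\ instances of size at most $c_1n$,
where $n=|\I|$, that have a plan of one step. If they have a scheme for $k$
changes that uses $T(n,k)-1$ bits, then $\pspace=\Sigma^p_2=\Pi^p_2$.
\end{theorem}

\begin{proof}
Let $W_n$ be as in Lemma~\ref{amortize}. We first show that PSPACE has
\sat-circuits of polynomial size. Let $f$ be the characteristic function of
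a language in PSPACE. The map $(\sigma,j)\mapsto f(x_j(\sigma))$ is
computable in space polynomial in $\ell$. Hence there is an integer $c$ such
that, for every seed, $j\mapsto f(x_j(\sigma))$ has a program of at most
$n=\ell^c$ bits. Put $t=L(n)$. This is polynomial in $\ell$, so $t<2^\ell$
for large $\ell$, and $f(x_1)\cdots f(x_t)$ is $n$-simple for every seed.

For a uniform seed and uniform bits $u_j$, let $p_i$ be the probability that
\[
f(x_1)\cdots f(x_i)\,u_{i+1}\cdots u_t\in W_n .
\]
We have $p_t=1$ and $p_0\leq1/2$, so $p_i-p_{i-1}\geq1/(2t)$ for some $i$.
Predict $f(x_i)$ to be $u_i$ if
$f(x_1)\cdots f(x_{i-1})\,u_i\cdots u_t\in W_n$, and $1-u_i$ otherwise. This
membership has probability $p_i$ given $u_i=f(x_i)$, and hence
$2p_{i-1}-p_i$ given $u_i\neq f(x_i)$. The prediction is therefore correct
with probability $1/2+p_i-p_{i-1}$. Fix $\rho$ and the bits $u_j$ without
lowering this probability. By Lemma~\ref{seed}, the prediction is now
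computed from $x_i$ by a circuit of polynomial size, with one \sat\ gate for
testing membership in $W_n$. Fact~\ref{amplify} gives the claim.

Now let $B\in\pspace$. The honest prover of Fact~\ref{ip} has \sat-circuits
of polynomial size. For an input $x$ and any \sat-circuit $P$ within this
size bound, let $V_{x,P}$ be the \sat-circuit that takes the coins of the
verifier and runs the protocol with $P$ as the prover. Its size is at most
some $m\geq|x|$ polynomial in $|x|$. If $x\in B$, it accepts with
probability at least $2/3$ for some $P$. Otherwise, it accepts with
probability at most $1/3$ for every $P$.

Take $\eta=1/(2k+4)$ and the corresponding $\eta'$ of
Fact~\ref{derandomize}. Let $n=m^{\lceil1/\eta'\rceil}$, and let $r$ be the
least integer with $2^r>L(n)$. For long inputs, $n\leq2^r\leq n^{k+2}$. A
nondeterministic polynomial-time machine with a \sat\ oracle works as
follows.
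\begin{enumerate}
\itemsep=0pt
\item Guess $P$ and the truth table of a function $g$ of $r$ bits.
\item Reject if $g(1)\cdots g(L(n))\in W_n$.
\item Apply the algorithm of Fact~\ref{derandomize} to $g$, and accept if
$V_{x,P}$ accepts more than half of the resulting strings.
\end{enumerate}
Some $g$ passes the second step, because $W_n$ does not contain all strings.
Any $g$ that passes has no program of at most $n$ bits. For large $n$ it
then has no \sat-circuit of size at most $\sqrt n$, and
$\sqrt n\geq2^{\eta r}$. Since $2^{\eta'r}\geq m$, the third step finds the
acceptance probability of $V_{x,P}$ within $1/7$. The machine thus decides
$B$ on all long inputs. We have shown $\pspace\subseteq\Sigma^p_2$, and the
theorem follows because PSPACE contains $\Sigma^p_2$ and is closed under
complement.
\end{proof}

If the algorithm that reads the hint is made more powerful, the implication
becomes an equivalence.

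\begin{corollary}
Let $k\geq1$, and allow $A$ to use an oracle in the polynomial hierarchy.
The instances of Theorem~\ref{strips-main} have a scheme for $k$ changes
that uses $T(n,k)-1$ bits if and only if $\pspace$ equals the polynomial
hierarchy.
\end{corollary}

\begin{proof}
If the classes are equal, the oracle solves the modified instance without a
hint. Conversely, with an oracle in $\Sigma^p_i$, membership in $W_n$ is in
$\Sigma^p_{i+1}$. Repeat the last proof with \sat\ replaced by the
$\Sigma^p_{i+1}$-complete restriction of \qbf, allowing gates for it in
programs; they too are evaluated in linear space. The result is
$\pspace=\Sigma^p_{i+2}$.
\end{proof}

We can now locate the point at which polynomial hints cease to exist. A
scheme for $k(N)$ changes must be correct for all changes of size at most
$k(N)$ on the instances of length $N$.

\begin{corollary}\label{threshold}
Let $k(N)$ be a nondecreasing function.
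\begin{enumerate}
\item Under Assumption~\ref{avg}, each of satisfiability, vertex cover, and
planning with positive postconditions has a scheme for $k(N)$ changes with
hints of polynomial size if and only if $k(N)$ is bounded.
\item If $\pspace\neq\Sigma^p_2$, and in particular if
$\Sigma^p_2\neq\Pi^p_2$, the same holds for unrestricted \strips\ planning.
\end{enumerate}
\end{corollary}

\begin{proof}
If $k(N)$ is bounded, the table has polynomial size. Otherwise, suppose that
hints of at most $N^c$ bits suffice, with $c$ a positive integer, and let
$k=2c+2$. On long instances the scheme handles $k$ changes with at most
$N^{k/2-1}$ bits. This contradicts Theorems~\ref{sat-main}, \ref{vc}
and~\ref{plus-main}. The instances of Theorem~\ref{strips-main} have
$N=O(n\log n)$, while $T(n,k)=\Theta(n^k)$. For large $n$ their hints can be
padded to exactly $T(n,k)-1$ bits, which gives $\pspace=\Sigma^p_2$.
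\end{proof}

\section{Conclusions}

Hints of polynomial size were known to fail when the change is large enough
to contain a new instance. Under the assumptions stated above, they fail as
soon as the number of changes is unbounded, however slowly it grows, because
the degree of the hint must grow linearly with that number. No single
modified instance is responsible, as its answer could always be stored. What
cannot be done is to compress all the answers together.

For unrestricted planning and a fixed number of deletions, the size of the
hint is determined exactly unless $\pspace=\Sigma^p_2$. For the problems in
NP two questions remain open.

\begin{enumerate}
\item In terms of the length of the instance, our lower bound has exponent
$k/2-\varepsilon$, while the table has exponent $k$. The loss occurs in
Lemma~\ref{erase}, where the effect of one erasure must exceed the
fluctuation in the number of marked positions.

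\item The threshold rests on an average-case assumption. For PSPACE,
Fact~\ref{amplify} converts worst-case hardness into average-case hardness,
and we have no such conversion for NP. We do not know whether
$\conp\not\subseteq\nppoly$ suffices for Theorem~\ref{plus-main}.
\end{enumerate}

\begin{thebibliography}{BFNW93}

\bibitem[ABG03]{abg03}
A.~Amir, R.~Beigel, and W.~Gasarch.
Some connections between bounded query classes and non-uniform complexity.
{\em Information and Computation}, 186(1):104--139, 2003.

\bibitem[ABK$^+$06]{abk06}
E.~Allender, H.~Buhrman, M.~Kouck\'y, D.~van Melkebeek, and D.~Ronneburger.
Power from random strings.
{\em SIAM Journal on Computing}, 35(6):1467--1493, 2006.

\bibitem[BEG14]{beg14}
S.~Beigi, O.~Etesami, and A.~Gohari.
The value of help bits in randomized and average-case complexity.
arXiv:1408.0499, 2014.

\bibitem[BFNW93]{bfnw93}
L.~Babai, L.~Fortnow, N.~Nisan, and A.~Wigderson.
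BPP has subexponential time simulations unless EXPTIME has publishable proofs.
{\em Computational Complexity}, 3:307--318, 1993.

\bibitem[BHLS16]{bhls16}
S.~Bova, R.~de Haan, N.~Lodha, and S.~Szeider.
Positive and negative results for parameterized compilability.
Technical Report AC-TR-16-003, TU Wien, 2016.

\bibitem[BJ12]{bj12}
C.~B\"ackstr\"om and P.~Jonsson.
Algorithms and limits for compact plan representations.
{\em Journal of Artificial Intelligence Research}, 44:141--177, 2012.

\bibitem[BS06]{bs06}
J.~Buresh-Oppenheim and R.~Santhanam.
Making hard problems harder.
In {\em Proceedings of the IEEE Conference on Computational Complexity}, 2006.

\bibitem[Byl94]{byl94}
T.~Bylander.
The computational complexity of propositional STRIPS planning.
{\em Artificial Intelligence}, 69:165--204, 1994.

\bibitem[CDLS02]{cdls02}
M.~Cadoli, F.~Donini, P.~Liberatore, and M.~Schaerf.
Preprocessing of intractable problems.
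{\em Information and Computation}, 176(2):89--120, 2002.

\bibitem[Che05]{che05}
H.~Chen.
Parameterized compilability.
In {\em Proceedings of IJCAI}, 2005.

\bibitem[Dru13]{dru13}
A.~Drucker.
Nondeterministic direct product reductions and the success probability of SAT
solvers.
In {\em Proceedings of FOCS}, 2013.

\bibitem[Haa15]{haa15}
R.~de Haan.
An overview of non-uniform parameterized complexity.
ECCC Report TR15-130, 2015.

\bibitem[IL90]{il90}
R.~Impagliazzo and L.~Levin.
No better ways to generate hard NP instances than picking uniformly at random.
In {\em Proceedings of FOCS}, 1990.

\bibitem[ILT26]{ilt26}
R.~Ilango, A.~Lombardi, and Y.~Tu.
Near-optimal one-way functions, direct product hardness and hash functions
from iO and NP versus coNP.
arXiv:2612.47498, 2026.

\bibitem[Imp95]{imp95}
R.~Impagliazzo.
Hard-core distributions for somewhat hard problems.
In {\em Proceedings of FOCS}, 1995.

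\bibitem[IW97]{iw97}
R.~Impagliazzo and A.~Wigderson.
P = BPP if E requires exponential circuits: derandomizing the XOR lemma.
In {\em Proceedings of STOC}, 1997.

\bibitem[KM02]{km02}
A.~Klivans and D.~van Melkebeek.
Graph nonisomorphism has subexponential size proofs unless the polynomial-time
hierarchy collapses.
{\em SIAM Journal on Computing}, 31(5):1501--1526, 2002.

\bibitem[Lib04a]{lib04}
P.~Liberatore.
The complexity of modified instances.
arXiv:cs/0402053, 2004.

\bibitem[Lib04b]{lib05}
P.~Liberatore.
On the complexity of case-based planning.
arXiv:cs/0407034, 2004.

\bibitem[NK95]{nk95}
B.~Nebel and J.~Koehler.
Plan reuse versus plan generation: a theoretical and empirical analysis.
{\em Artificial Intelligence}, 76:427--454, 1995.

\bibitem[NW94]{nw94}
N.~Nisan and A.~Wigderson.
Hardness vs randomness.
{\em Journal of Computer and System Sciences}, 49(2):149--167, 1994.

\bibitem[Rud97]{rud97}
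S.~Rudich.
Super-bits, demi-bits, and NP/qpoly-natural proofs.
In {\em Proceedings of RANDOM}, 1997.

\bibitem[Sha92]{sha92}
A.~Shamir.
IP = PSPACE.
{\em Journal of the ACM}, 39(4):869--877, 1992.

\bibitem[Yap83]{yap83}
C.~Yap.
Some consequences of non-uniform conditions on uniform classes.
{\em Theoretical Computer Science}, 26:287--300, 1983.

\end{thebibliography}

\end{document}
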